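\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ke}{\kappa_\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{Making the Gradient Norm Small in Nonconvex-Strongly Concave
Minimax Problems without the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient norm regularized algorithms of Wang and Xu for $\min_x\max_y f(x,y)$ take $\kappa^{3/2}$ times as many iterations as their counterparts for minimization, where $\kappa$ is the condition number. For stationarity of the value function, the optimal factor is now known to be $\kappa^{3/4}$. We ask whether any such factor is needed to make the gradient of $f$ itself small, and show that it is not. Let $f$ be $\mu$-strongly concave in $y$ with a $\rho$-Lipschitz Hessian, and let $\Delta$ be the initial gap. The gradient need not be Lipschitz. For $\epsilon\le\mu^2/\rho$, a single-loop trust-region algorithm started near a best response finds an approximate second-order stationary point with $\|\nabla f\|\le\epsilon$ in at most $128\sqrt\rho\Delta\epsilon^{-3/2}+2$ iterations. For general $\epsilon$, the deterministic second-order oracle complexity of reaching $\|\nabla f\|\le\epsilon$ within distance $\sqrt{\epsilon/\rho}$ of the best-response graph is, up to logarithmic factors,
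\[
\sqrt\rho\,\Delta\,\epsilon^{-3/2}\big(1+\sqrt{\rho\epsilon}/\mu\big)^{5/7}.
\]
The threshold $\epsilon\asymp\mu^2/\rho$ remains sharp without the distance requirement. As a consequence, $\tilde\cO(\epsilon^{-13/7})$ oracle calls give $\|\nabla f\|\le\epsilon$ for unconstrained nonconvex-concave problems with bounded maximizers.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\R^m}f(x,y),
\end{equation}
where $f$ has a $\rho$-Lipschitz Hessian and $f(x,\cdot)$ is $\mu$-strongly concave. Let $y^*(x)$ be the maximizer, $P(x)=f(x,y^*(x))$ the value function, and $\Delta\ge P(x_0)-\inf P$. If $\nabla f$ is $\ell$-Lipschitz, put $\kappa=\ell/\mu$. An oracle call returns $f$, $\nabla f$ and $\nabla^2f$ at one point. Our unit of complexity is
\[
\cN=\sqrt\rho\,\Delta\,\epsilon^{-3/2},
\]
the optimal order of the number of calls when there is no maximization \cite{NP,CDHS}.

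The GRTR and LMNegCur algorithms of Wang and Xu \cite{WX} work with $g_t=\nabla_xf(x_t,y_t)$ and the Schur complement $H_t$ of the Hessian. They regularize $H_t$ by a multiple of $\sqrt{L_2\|g_t\|}\,I$, where $L_2=\rho(1+\kappa)^3$, and take $\tilde\cO(\kappa^{3/2}\cN)$ outer iterations. The entire factor $\kappa^{3/2}$ comes from $L_2$. This constant is large because steps are measured in $x$ alone, while $y^*(x)$ may move $\kappa$ times as far. For the criterion $\|\nabla P(x)\|\le\epsilon$ the factor has since been reduced to $\kappa^{3/4}$, which is optimal \cite{ZCLL,ZZWZ}.

The stationary points of $P$ correspond exactly to the zeros of $\nabla f$, however, and $\|\nabla f\|$ is the residual that one can observe directly. This suggests a question. \emph{Can the regularization be of size $\sqrt{\rho\epsilon}$ instead of $\sqrt{L_2\epsilon}$ if the goal is $\|\nabla f\|\le\epsilon$? What does that goal cost?}

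The answer is governed by the ratio of this regularization to the strong concavity,
\[
\ke=\sqrt{\rho\epsilon}/\mu .
\]
This ratio does not involve $\ell$, and it tends to zero with $\epsilon$.

\subsection{Contributions}
We call $\cR=\{(x,y^*(x)):x\in\R^n\}$ the \emph{ridge}. An \emph{$\epsilon$-stationary pair} is a point $z=(x,y)$ with $\|\nabla f(z)\|\le\epsilon$ and $\dist(z,\cR)\le\sqrt{\epsilon/\rho}$. When $\ke\le1$, the second condition follows from the first. The bounds below exclude one initial concave maximization, whose cost is given in Remark~\ref{rem:init}.

For $\ke\le1$ we give a single-loop ridge trust-region (RTR) algorithm that finds an $\epsilon$-stationary pair in $128\cN+2$ calls (Theorem~\ref{thm:rtr}). Its output also satisfies a second-order condition. The bound contains no $\ell$, no $\mu$ and no logarithm. To our knowledge, the best previous bound for $\|\nabla f\|\le\epsilon$ is the $\tilde\cO(\kappa^{3/4}\cN)$ inherited from \cite{ZCLL,ZZWZ}.

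For $\ke\ge1$ we give a ridge proximal algorithm with a Levenberg-Marquardt correction (RPLM) that needs $\tilde\cO(\ke^{5/7}\cN)$ calls (Theorem~\ref{thm:rplm}). It yields an $\tilde\cO(\epsilon^{-13/7})$ bound for nonconvex-concave problems (Corollary~\ref{cor:ncc}).

We prove that both bounds are optimal for deterministic algorithms, the second up to logarithmic factors (Theorem~\ref{thm:low}). If only $\|\nabla f\|\le\epsilon$ is required, our lower bound is $\Omega((1+\ke)^{11/21}\cN)$. So under either definition, the rate of plain minimization is attainable exactly when $\ke=\cO(1)$.

\begin{table}[ht]
\centering\small
\caption{Second-order complexity of \eqref{P}. The first row counts outer iterations and the others count oracle calls.}
\begin{tabular}{l|l|l|l|l}\hline
Source&Criterion&Range&Upper bound&Lower bound\\\hline
\cite{LLC,CHL,YX,WX}&$\|\nabla P\|\le\epsilon$& &$\tilde\cO(\kappa^{3/2}\cN)$& \\
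\cite{ZCLL,ZZWZ}&$\|\nabla P\|\le\epsilon$&$\ke\lesssim\kappa^{1/4}$&$\tilde\cO(\kappa^{3/4}\cN)$&$\Omega(\kappa^{3/4}\cN)$\\
RTR&$\|\nabla f\|\le\epsilon$&$\ke\le1$&$128\cN+2$&$\Omega(\cN)$ \cite{CDHS}\\
RPLM&$\epsilon$-stationary pair&$\ke\ge1$&$\tilde\cO(\ke^{5/7}\cN)$&$\Omega(\ke^{5/7}\cN)$\\
RPLM&$\|\nabla f\|\le\epsilon$&$\ke\ge1$&$\tilde\cO(\ke^{5/7}\cN)$&$\Omega(\ke^{11/21}\cN)$\\\hline
\end{tabular}
\end{table}

\subsection{Related Works}
For the nonconvex-strongly concave setting, cubic regularization \cite{LLC,CHL} and trust-region methods \cite{YX,WX} have been applied to $P$. Ma et al.\ \cite{MXZ} obtain a single loop by minimizing a penalty function, with a bound that depends on $\kappa$. Zhou et al.\ \cite{ZCLL} and Zhang et al.\ \cite{ZZWZ} use the Moreau envelope of $P$. The latter determine the complexity of $\|\nabla P\|\le\epsilon$ at every accuracy. It is $\tilde\Theta(\ell\Delta\epsilon^{-2}\min\{r^{1/2},r^{2/7},\kappa^{1/2}\})$ with $r=\rho\kappa^{3/2}\epsilon/\ell^2$. This has the order of our bound at $\ell=\mu\max\{1,\ke^{4/3}\}$ and grows polynomially in $\ell$ from there, whereas our bound does not change.

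For the nonconvex-concave setting, first-order methods reach stationarity of $f$ in $\tilde\cO(\epsilon^{-5/2})$ calls \cite{LJJ,OLR}. Applying \cite{ZZWZ} after a dual regularization of order $\epsilon$ gives $\tilde\cO(\epsilon^{-15/7})$ second-order calls. Guo and Xu \cite{GX} prove that the stronger Moreau envelope criterion costs $\Theta(\epsilon^{-18/7})$. The papers \cite{LJJ,OLR,GX} allow constraints on $y$, which we do not.

Several of our tools come from earlier work. Moving $y$ along the tangent of the ridge is the idea of Follow-the-Ridge \cite{WZB}; see also the local Newton methods of \cite{ZWPY}. The split into tangential and normal steps is standard in trust-region SQP \cite{NW}. Eliminating the primal variable of a proximal subproblem and accelerating on the dual is done in \cite{ZZWZ,GX}. Our inner solver is a variant of Monteiro--Svaiter acceleration \cite{MS} with the momentum damping of \cite{CHJJS}. Our hard instance uses the resisting oracle of \cite{CDHS}, cubic chains as in \cite{ASS}, and dual chains placed between primal variables as in \cite{ZYGKH,LTZJ,ZZWZ}. The new ingredients are a change of coordinates and a final correction that together remove $\ell$, and a switch operated by the dual variable that keeps the whole gradient of the hard instance large.

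\medskip\noindent\textbf{Notation.}
Norms are Euclidean or spectral, and $\|u\|_M^2=u^\top Mu$. For a symmetric matrix $S$, the matrices $|S|$ and $\operatorname{sign}(S)$ are defined spectrally, and $\lambda_i(S)$ is the $i$th smallest eigenvalue. We write $z=[x;y]$, and $q_x,q_y$ for the two blocks of rows of a vector or matrix $q$. The symbols $\cO,\Omega$ hide absolute constants, and $\tilde\cO$ also hides logarithms.

\section{A ridge trust-region algorithm}
Write the Hessian at a given point as
\[
G=\begin{pmatrix}A&B^\top\\B&-C\end{pmatrix},\qquad C\succeq\mu I .
\]
For a shift $\tau\ge0$ define
\begin{equation}\label{frame}
J=(C+\tau I)^{-1}B,\quad X=(I+J^\top J)^{-1/2},\quad V=JX,\quad U=[X;V],\quad S=U^\top GU .
\end{equation}
This section uses $\tau=0$. At a point of the ridge, $J$ is then the Jacobian of $y^*$. The RTR algorithm keeps the matrix $H=A+B^\top C^{-1}B$ used by GRTR and has two components.
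\begin{itemize}
\item Trust-region update: the length of a step $s$ is taken to be that of $[s;Js]$. The variable $y$ moves by $Js$ plus one Newton step.
\item Final correction: once the multiplier is small, a short move in $y$ cancels the part of $\nabla_xf$ that may still be large.
\end{itemize}

\begin{algorithm}[ht]
\caption{A ridge trust-region (RTR) algorithm}\label{alg:1}
\begin{algorithmic}
\STATE\textbf{Step 1}: Input $z_0,\rho,\epsilon$. Set $r=\frac14\sqrt{\epsilon/\rho}$ and $t=0$.
\STATE\textbf{Step 2}: At $z_t$ compute $C_t$, $J_t$, $H_t$, $v_t=\nabla_yf(z_t)$ and $g_t=\nabla_xf(z_t)+J_t^\top v_t$.
\STATE\textbf{Step 3}: Find a global solution $s_t$, with multiplier $\sigma_t$, of
\[
\min_s\ g_t^\top s+\tfrac12s^\top H_ts\quad\text{s.t.}\quad\tfrac12\big(\|s\|^2+\|J_ts\|^2\big)\le\tfrac12r^2 .
\]
\STATE\textbf{Step 4}: Set $x_{t+1}=x_t+s_t$ and $y_{t+1}=y_t+J_ts_t+C_t^{-1}v_t$.
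\STATE\textbf{Step 5}: If $\sigma_t\le2\rho r$, output $\hat z=[x_{t+1};\,y_{t+1}+\sigma_tC_t^{-1}J_ts_t]$. Otherwise increase $t$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
\begin{ass}\label{ass}
The function $f$ is twice differentiable, $\nabla^2f$ is $\rho$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave for every $x$, and $P(x_0)-\inf P\le\Delta$.
\end{ass}
The assumptions of \cite{WX} imply this one, with $2\rho$ in place of $\rho$.

\begin{defi}
A point $z$ is an \emph{$\epsilon$-stationary pair} if $\|\nabla f(z)\|\le\epsilon$ and $\dist(z,\cR)\le\sqrt{\epsilon/\rho}$. It is a \emph{second-order} $\epsilon$-stationary pair if also $\lambda_{m+1}(\nabla^2f(z))\ge-\sqrt{\rho\epsilon}$.
\end{defi}
If $\|\nabla f(z)\|\le\epsilon$, then $\|y-y^*(x)\|\le\epsilon/\mu=\ke\sqrt{\epsilon/\rho}$. So the distance condition is automatic for $\ke\le1$. Since $G$ is congruent to $\operatorname{diag}(H,-C)$, we have $\lambda_{m+1}(G)\ge0$ exactly when $H\succeq0$. For $\epsilon=0$ the definition therefore reduces to $y=y^*(x)$, $\nabla P(x)=0$ and $\nabla^2P(x)\succeq0$.

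Both algorithms rest on the following lemma, in which $\|G\|$ does not appear.

\begin{lem}\label{lem:frame}
The matrices in \eqref{frame} satisfy $U^\top U=I$ and $(GU)_y=\tau V$. For $q\in\R^{n+m}$, let $e=[0;-(C+\tau I)^{-1}V(U^\top q-V^\top q_y)]$. Then
\[
\|e\|\le\frac{\|U^\top q\|+\|q_y\|}{\mu+\tau},\qquad\|q+Ge\|\le\|U^\top q\|+2\|q_y\| .
\]
\end{lem}
\begin{proof}
We have $U^\top U=X(I+J^\top J)X=I$, so $\|V\|\le1$. Also $(GU)_y=BX-CV=\tau V$. Put $\zeta=U^\top q-V^\top q_y=Xq_x$. Then $\|\zeta\|\le\|U^\top q\|+\|q_y\|$, which gives the bound on $e$. Since $q_x=X^{-1}\zeta=(I+J^\top J)X\zeta=X\zeta+J^\top V\zeta$,
\[
q+Ge=\big[X\zeta;\ C(C+\tau I)^{-1}V\zeta+q_y\big].
\]
The norm of this vector is at most $\|U\zeta\|+\|q_y\|=\|\zeta\|+\|q_y\|$.
\end{proof}

\begin{lem}\label{lem:step}
Suppose that Assumption~\ref{ass} holds, $\ke\le1$ and $\|v_t\|\le\rho r^2$. Then $\|\nabla_yf(z_{t+1})\|\le\rho r^2$. If $\sigma_t>2\rho r$, then $f(z_{t+1})\le f(z_t)-\rho r^3/2$. Otherwise $\hat z$ is a second-order $\epsilon$-stationary pair.
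\end{lem}
\begin{proof}
We drop the index $t$ and note that $\rho r\le\mu/4$. The substitution $s=Xu$ turns Step 3 into the minimization of $\nabla f(z)^\top Uu+\frac12u^\top Su$ over $\|u\|\le r$. The optimality conditions \cite[Theorem 4.1]{NW} are
\begin{equation}\label{kkt}
(S+\sigma I)u=-U^\top\nabla f(z),\quad S+\sigma I\succeq0,\quad\sigma\ge0,\quad\sigma(r-\|u\|)=0 .
\end{equation}
The full step is $d=Uu+[0;C^{-1}v]$, and $\|d\|\le r+\rho r^2/\mu\le5r/4$. Let $q=\nabla f(z)+Gd$. From $(GU)_y=0$ we get $q_y=0$ and $U^\top q=-\sigma u$. Hence $\|\nabla_yf(z+d)\|\le\rho\|d\|^2/2\le\rho r^2$.

The identity $(GU)_y=0$ also removes the cross term from $d^\top Gd$. By \eqref{kkt},
\begin{align*}
f(z+d)-f(z)&\le\nabla f(z)^\top Uu+\tfrac12u^\top Su+\tfrac12v^\top C^{-1}v+\tfrac\rho6\|d\|^3\\
&\le-\tfrac\sigma2\|u\|^2+\big(\tfrac18+\tfrac{125}{384}\big)\rho r^3 .
\end{align*}
If $\sigma>2\rho r$, then $\|u\|=r$ and the right-hand side is at most $-\rho r^3/2$.

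Now let $\sigma\le2\rho r$. The vector $e$ that Lemma~\ref{lem:frame} assigns to $q$ is $[0;\sigma C^{-1}Js]$, so $\hat z=z+d+e$. The lemma gives $\|e\|\le\sigma r/\mu\le r/2$ and $\|q+Ge\|\le2\rho r^2$. Thus $\|\hat z-z\|\le7r/4$ and
\[
\|\nabla f(\hat z)\|\le2\rho r^2+\tfrac\rho2(7r/4)^2\le4\rho r^2\le\epsilon .
\]
By \eqref{kkt}, $G+\sigma I$ is positive semidefinite on the $n$-dimensional range of $U$. The Courant--Fischer theorem gives $\lambda_{m+1}(G)\ge-\sigma$. Therefore $\lambda_{m+1}(\nabla^2f(\hat z))\ge-2\rho r-7\rho r/4\ge-\sqrt{\rho\epsilon}$.
\end{proof}

\begin{thm}\label{thm:rtr}
Suppose that Assumption~\ref{ass} holds, $\epsilon\le\mu^2/\rho$ and $\|\nabla_yf(z_0)\|\le\epsilon/16$. Then Algorithm~\ref{alg:1} returns a second-order $\epsilon$-stationary pair after at most $128\sqrt\rho\,\Delta\,\epsilon^{-3/2}+2$ oracle calls.
\end{thm}
\begin{proof}
Since $\rho r^2=\epsilon/16$, Lemma~\ref{lem:step} applies at every iteration by induction. If iteration $T$ is reached, strong concavity gives $f(z_T)\ge P(x_T)-\|v_T\|^2/(2\mu)\ge\inf P-\rho r^3/8$. As $f(z_0)\le P(x_0)$, we obtain $T\rho r^3/2\le\Delta+\rho r^3/8$. Thus $T\le128\cN+1/4$. Each of the iterations $0,\dots,T$ makes one call.
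\end{proof}

\begin{rem}\label{rem:init}
Suppose a point within distance $R_y$ of $y^*(x_0)$ is known. The accelerated cubic Newton method \cite{Nes} finds $y$ with $P(x_0)-f(x_0,y)\le\delta$ in $\cO(1+(\rho R_y^3/\delta)^{1/3})$ calls. For $\delta=\mu r^2/2$ we get $\|y-y^*(x_0)\|\le r$. If $\ke\le1$, the Newton step from $y$ then has length at most $r+\rho r^2/(2\mu)\le9r/8$, and it leaves $\|\nabla_yf\|\le\rho r^2$. So initialization is also independent of $\ell$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:rtr} explains the factor $\kappa^{3/4}$ in \cite{ZCLL,ZZWZ}. Suppose that $\nabla f$ is $\ell$-Lipschitz and $\|\nabla f(x,y)\|\le\epsilon'$, and let $x'$ minimize $P+\ell\|\cdot-x\|^2$. Strong monotonicity of the associated saddle problem gives $\ell\|x-x'\|^2\le\epsilon'^2/\mu$. Hence $\|\nabla P(x')\|\le2\sqrt\kappa\,\epsilon'$ (compare \cite{YOLH}). The whole factor $\kappa^{3/4}$ is thus the cost of replacing $\epsilon$ by $\epsilon/\sqrt\kappa$.
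\end{rem}

\section{A ridge proximal algorithm with Levenberg-Marquardt correction}
When $\ke$ is large, one Newton step no longer brings the iterate back to the ridge. Let $\ke\ge1$ and define
\begin{equation}\label{Lam}
\Lambda=(\rho^2\epsilon^2/\mu)^{1/3}=\ke^{1/3}\sqrt{\rho\epsilon}=\ke^{4/3}\mu .
\end{equation}
Replacing $f(z)$ by $\rho^2\Lambda^{-3}f(\Lambda z/\rho)$ changes $(\rho,\mu,\epsilon,\Delta)$ into $(1,\mu/\Lambda,\sqrt{\mu/\Lambda},\rho^2\Delta/\Lambda^3)$ and preserves the notion of a stationary pair. Until Theorem~\ref{thm:rplm} we therefore assume
\begin{equation}\label{norm}
\rho=1,\quad0<\mu\le1,\quad\epsilon=\sqrt\mu,\qquad\text{and we set}\quad E=10^{-6}\mu,\quad\delta=\mu^2E/25 .
\end{equation}
At the iterate $z_t$ we form \eqref{frame} with $\tau=1$. For a weight $\sigma\ge1$ let
\begin{equation}\label{F}
\varphi(u,w)=f(z_t+Uu+[0;w]),\quad M=\sigma(2|S|+4I),\quad F(u,w)=\varphi(u,w)+\tfrac12\|u\|_M^2 .
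\end{equation}
The RPLM algorithm has two components.
\begin{itemize}
\item Proximal update: we approximate a local saddle point of $F$. By Lemma~\ref{lem:frame}, the coupling between $u$ and $w$ at the origin has norm at most one, however large $\nabla^2_{xy}f$ is.
\item Levenberg-Marquardt correction: if there is little progress even for $\sigma=1$, one regularized least-squares step makes $\nabla f$ small.
\end{itemize}

\begin{algorithm}[ht]
\caption{The RPLM algorithm, under the normalization \eqref{norm}}\label{alg:2}
\begin{algorithmic}
\STATE\textbf{Step 1}: Input $z_0,\mu$. Set $t=0$.
\STATE\textbf{Step 2}: Form $U,S$ at $z_t$. Take the least $\sigma\in\{1,2,4,\dots\}$ with $\|U^\top\nabla f(z_t)\|_{M^{-1}}^2\le E$. Set $\bar w=0$.
\STATE\textbf{Step 3}: Let $h$ and $u(\cdot)$ be as in Lemma~\ref{lem:red}. Run the method of Lemma~\ref{lem:acc} from $\bar w$ to get $w$ with $h(w)-\min h\le\delta$. Use Lemma~\ref{lem:red}(iii) to get $u$ with $\|u-u(w)\|_M\le\sqrt\delta$. Set $z^+=z_t+Uu+[0;w]$.
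\STATE\textbf{Step 4}: If $F(u,w)\le f(z_t)-E$, set $z_{t+1}=z^+$, increase $t$ by one and go to Step 2.
\STATE\textbf{Step 5}: If $\sigma>1$, halve $\sigma$, set $\bar w=w$ and go to Step 3.
\STATE\textbf{Step 6}: With $G^+=\nabla^2f(z^+)$, output $\hat z=z^+-((G^+)^2+I)^{-1}G^+\nabla f(z^+)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
Assumption~\ref{ass} and \eqref{norm} are in force in the four lemmas below. Define
\[
D(w)=P(x_t)-\varphi(0,w)\ge0,\qquad\omega(w)=\|\nabla_u\varphi(0,w)\|_{M^{-1}}^2 .
\]
We call an entry into Step 3 \emph{admissible} if $D(0)\le E$ and $D(\bar w)+\omega(\bar w)\le18E$. We first show that the subproblem is then a local convex problem in $w$.

\begin{lem}\label{lem:red}
Consider an admissible entry. For $\|w\|\le1/4$ we have $\omega(w)<1/4$, and $F(\cdot,w)$ has a unique minimizer $u(w)$ on $\{\|u\|_M\le1\}$, which is interior. Let $h(w)=P(x_t)-F(u(w),w)$. The following hold on the ball $\|w\|\le1/4$.
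\begin{enumerate}
\item[(i)] $\|u(w)\|_M\le2\sqrt{\omega(w)}$, $\|u(w)-u(w')\|_M\le2\|w-w'\|$, and $D+\omega/3\le h\le D+\omega$.
\item[(ii)] The function $h$ is $\mu$-strongly convex with an $8$-Lipschitz Hessian. Its minimizer $w^*$ and the point $\bar w$ have norm at most $0.01$, and $h(\bar w)-h(w^*)\le18E$.
\item[(iii)] For $0<\eta<1$, $\cO(\log(2/\eta))$ calls give a point $u$ with $\|u\|_M\le1$ and $\|u-u(w)\|_M\le\eta$, a vector within $\eta$ of $\nabla h(w)$, and a positive semidefinite matrix within $\eta$ of $\nabla^2h(w)$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $M\succeq4I$, we have $\|u\|\le\|u\|_M/2$. On the set where $\|u\|_M\le1$ and $\|w\|\le1/4$, the Hessian of $f$ is therefore within $1$ of $G=\nabla^2f(z_t)$. By Lemma~\ref{lem:frame}, on this set
\begin{equation}\label{blocks}
\pm\nabla^2_{uu}\varphi\preceq|S|+I\preceq\tfrac12M,\qquad\tfrac12M\preceq\nabla_{uu}^2F\preceq\tfrac32M,\qquad\|\nabla^2_{uw}\varphi\|\le2 .
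\end{equation}
Strong concavity gives $D(w)\ge\frac\mu2\|y_t+w-y^*(x_t)\|^2$. Together with $D(0)\le E$, this shows that
\begin{equation}\label{loc}
D(w)\le18E\quad\Longrightarrow\quad\|w\|\le(6+\sqrt2)\sqrt{E/\mu}\le0.01 .
\end{equation}

(i) Let $\mathcal T(u,w)=-M^{-1}\nabla_u\varphi(u,w)$. By \eqref{blocks},
\[
\|\mathcal T(u,w)-\mathcal T(u',w')\|_M\le\tfrac12\|u-u'\|_M+\|w-w'\| .
\]
Comparing with $\bar w$, we get $\sqrt{\omega(w)}=\|\mathcal T(0,w)\|_M\le\sqrt{18E}+0.26<1/2$. So $\mathcal T(\cdot,w)$ is a contraction of $\{\|u\|_M\le1\}$ into itself. Its fixed point solves $\nabla_uF=0$ and hence equals $u(w)$. The first two inequalities follow. With $a=\nabla_u\varphi(0,w)$, \eqref{blocks} gives
\[
a^\top u+\tfrac14\|u\|_M^2\le F(u,w)-\varphi(0,w)\le a^\top u+\tfrac34\|u\|_M^2 .
\]
The two bounds have minima $-\omega(w)$ and $-\omega(w)/3$, both attained in the set. This proves the third claim.

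(ii) By the implicit function theorem, $\nabla h(w)=-\nabla_w\varphi(u(w),w)$ and $\nabla^2h(w)=K(u(w),w)$, where
\[
K=-\nabla^2_{ww}F+\nabla^2_{wu}F(\nabla^2_{uu}F)^{-1}\nabla^2_{uw}F\succeq\mu I .
\]
We have $-e^\top Ke=\min_a[a;e]^\top\nabla^2F[a;e]$. By \eqref{blocks} the minimizer has $\|a\|\le\|e\|$, so that $\|Ua+[0;e]\|\le2\|e\|$. Using the minimizer at one point as a trial vector at another gives
\begin{equation}\label{Klip}
\|K(u,w)-K(u',w')\|\le4(\|u-u'\|+\|w-w'\|).
\end{equation}
As $u(\cdot)$ is $1$-Lipschitz in the Euclidean norm, $\nabla^2h$ is $8$-Lipschitz. The remaining claims follow from \eqref{loc} and $0\le D(w^*)\le h(w^*)\le h(\bar w)\le18E$.

(iii) Iterating $\mathcal T(\cdot,w)$ from $0$ gives $\|u-u(w)\|_M\le2^{-k}$ after $k$ calls. Take $2^{-k}\le\eta/2$ and use $-\nabla_w\varphi(u,w)$ and $K(u,w)$. Their errors are at most $\eta$ by \eqref{blocks} and \eqref{Klip}.
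\end{proof}

The next lemma supplies the inner solver. The exponent $2/7$ is well known \cite{MS,ASS}. We include a proof because we need a version that stays in a small ball, tolerates errors, and uses no bound on $\nabla^2h$.

\begin{lem}\label{lem:acc}
After an admissible entry, $\cO(\mu^{-2/7}\log^2(2/\mu))$ calls suffice to find $w$ with $h(w)-h(w^*)\le\delta$.
\end{lem}
\begin{proof}
In this proof we subtract a constant so that $h(w^*)=0$. Put
\[
b=\tfrac1{20},\qquad\alpha=\tfrac1{12}\mu^{2/7},\qquad N=\lceil\mu^{-2/7}(1+24\ln(1/\delta))\rceil,\qquad\eta=\delta/(10N).
\]
All derivatives of $h$ are computed to accuracy $\eta$ by Lemma~\ref{lem:red}(iii). Start from $w=v=\bar w$ and repeat the following step $N$ times. Let $\tilde g,\tilde H$ be the derivatives computed at $c=(w+\alpha v)/(1+\alpha)$, and set
\[
d=\arg\min_{d'}\big\{\tilde g^\top d'+\tfrac12d'^\top\tilde Hd'+\tfrac83\|d'\|^3\big\},\qquad p=c+d,\qquad\gamma=\min\{1,\mu^{3/7}/\|d\|\},
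\]
with $\gamma=1$ if $d=0$. Let $g$ be the gradient computed at $p$, and update
\[
w_+=\frac{(1-\gamma)w+\gamma(1+\alpha)p}{1+\gamma\alpha},\qquad v_+=\frac{v+\gamma\alpha(p-g/\mu)}{1+\gamma\alpha}.
\]
Let $\Phi=h(w)+\frac\mu2\|v-w^*\|^2$. We claim that if $\Phi\le\mu b^2/2$, then $c,p,w_+$ are within $3b$ of $w^*$, hence in the domain of $h$, and
\begin{equation}\label{pot}
(1+\gamma\alpha)\Phi_+\le\Phi-3\gamma\|d\|^3+5\eta .
\end{equation}

The hypothesis places $w$, $v$ and $c$ within $b$ of $w^*$. For $e=w^*-c$ we have $\|\tilde g+\tilde He\|\le4b^2+2\eta\le5b^2$. Multiply the optimality condition $\tilde g+\tilde Hd+8\|d\|d=0$ by $d-e$ and use $\tilde H\succeq0$. This gives $8\|d\|d^\top(d-e)\le5b^2\|d-e\|$. If $\|d\|>2b$, the left side would be at least $4\|d\|^3$ and the right side at most $2\|d\|^3$. So $\|d\|\le2b$, which proves the first part of the claim.

The optimality condition also gives $\|g+8\|d\|d\|\le4\|d\|^2+3\eta$. Consequently
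\begin{equation}\label{gd}
g^\top d\le-4\|d\|^3+\eta,\qquad\|g\|^2\le288\|d\|^4+18\eta^2 .
\end{equation}
The point $v_+$ minimizes $Q(a)=\gamma\alpha\big(g^\top(a-p)+\frac\mu2\|a-p\|^2\big)+\frac\mu2\|a-v\|^2$, and
\begin{gather*}
Q(w^*)=Q(v_+)+(1+\gamma\alpha)\tfrac\mu2\|v_+-w^*\|^2,\qquad Q(v_+)\ge\gamma\alpha g^\top(v-p)-\tfrac{\gamma^2\alpha^2}{2\mu}\|g\|^2,\\
Q(w^*)\le-\gamma\alpha h(p)+\tfrac\mu2\|v-w^*\|^2+\eta .
\end{gather*}
The last line uses strong convexity of $h$. Convexity gives $h(p)\le h(w)+g^\top(p-w)+\eta$ and $(1+\gamma\alpha)h(w_+)\le(1-\gamma)h(w)+\gamma(1+\alpha)h(p)$. Since $(p-w)+\alpha(p-v)=(1+\alpha)d$, these relations combine to
\[
(1+\gamma\alpha)\Phi_+\le\Phi+\gamma(1+\alpha)g^\top d+\tfrac{\gamma^2\alpha^2}{2\mu}\|g\|^2+2\eta .
\]
By \eqref{gd}, the second term on the right is at most $-4\gamma\|d\|^3+2\eta$. The third is at most $\gamma\|d\|^3+\eta$, because $144\alpha^2\gamma\|d\|\le\mu$ and $9\eta\le\mu$. This proves \eqref{pot}.

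Initially $\Phi\le36E\le\mu b^2/4$, and the error terms sum to $5N\eta=\delta/2\le\mu b^2/4$. By induction, \eqref{pot} holds at all $N$ steps. A step with $\gamma<1$ has $\gamma\|d\|^3\ge\mu^{9/7}$, so there are at most $\mu^{-2/7}$ such steps. Hence at least $2\alpha^{-1}\ln(1/\delta)$ steps have $\gamma=1$. As $\ln(1+\alpha)\ge\alpha/2$, the final value of $\Phi$ is at most $36E\delta+\delta/2\le\delta$.
\end{proof}

Write $u^*=u(w^*)$ and $z^*=z_t+Uu^*+[0;w^*]$. Since $\nabla h(w^*)=0$, we have $\nabla_yf(z^*)=0$, that is, $z^*\in\cR$.

\begin{lem}\label{lem:out}
After an admissible entry, $\|z^+-z^*\|\le\sqrt E$ and $P(x^+)-f(z^+)\le E$. If the test in Step 4 fails, then $h(w)\le3E$.
\end{lem}
\begin{proof}
We have $\|w-w^*\|\le\sqrt{2\delta/\mu}$, and Lemma~\ref{lem:red}(i) gives $\|u-u^*\|_M\le4\sqrt{\delta/\mu}$. So $\|z^+-z^*\|\le4\sqrt{\delta/\mu}\le\sqrt E$. By \eqref{blocks}, $\|\nabla_wF(u,w^*)\|\le\|u-u^*\|_M$. Strong concavity and \eqref{blocks} then give
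\[
\max_{w'\in\R^m}F(u,w')\le F(u^*,w^*)+\Big(\frac34+\frac1{2\mu}\Big)\|u-u^*\|_M^2\le F(u^*,w^*)+\frac{20\delta}{\mu^2}.
\]
Also $F(u,w)\ge F(u(w),w)\ge F(u^*,w^*)-\delta$. Subtracting yields $P(x^+)-f(z^+)\le21\delta/\mu^2\le E$. If the test fails, then $F(u(w),w)\ge F(u,w)-\delta>f(z_t)-2E\ge P(x_t)-3E$.
\end{proof}

\begin{lem}\label{lem:lm}
If Step 6 is reached after an admissible entry, then $\|\nabla f(\hat z)\|\le\epsilon$ and $\dist(\hat z,\cR)\le\epsilon\le\sqrt\epsilon$.
\end{lem}
\begin{proof}
Here $\sigma=1$ and $h(w^*)\le3E$. Lemma~\ref{lem:red}(i) gives $\omega(w^*)\le9E$ and $\|u^*\|\le3\sqrt E$. Moreover $U^\top\nabla f(z^*)=-(2|S|+4I)u^*$. Put $a=2\operatorname{sign}(S)u^*$ and $q=\nabla f(z^*)+GUa$. Then $U^\top q=-4u^*$ and $q_y=Va$. Lemma~\ref{lem:frame} provides $e$ with $\|e\|\le6\|u^*\|$ and $\|q+Ge\|\le8\|u^*\|$.

The point $\tilde z=z^*+Ua+e$ is within $8\|u^*\|\le24\sqrt E$ of $z^*$. On the segment from $z^*$ to $\tilde z$ the Hessian is within $1$ of $G$, so $\|\nabla f(\tilde z)\|\le48\sqrt E$. Recall that $\sqrt E\le10^{-3}$. For $d_0=\tilde z-z^+$ we thus have $\|d_0\|\le25\sqrt E$ and $\|\nabla f(z^+)+G^+d_0\|\le49\sqrt E$.

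The step $d=\hat z-z^+$ minimizes $\|\nabla f(z^+)+G^+d\|^2+\|d\|^2$. Comparison with $d_0$ shows that both norms are at most $56\sqrt E$. Hence $\|\nabla f(\hat z)\|\le58\sqrt E\le\epsilon$ and $\|\hat z-z^*\|\le57\sqrt E\le\epsilon$.
\end{proof}

We now return to the original scaling.

\begin{thm}\label{thm:rplm}
Suppose that Assumption~\ref{ass} holds, $\ke\ge1$ and $P(x_0)-f(z_0)\le10^{-6}\epsilon^2/\Lambda$. Then Algorithm~\ref{alg:2}, applied to the rescaled function, returns an $\epsilon$-stationary pair after
\[
\cO\Big(\big(\ke^{5/7}\cN+\ke^{8/21}\big)\log^3(2\ke)\Big)
\]
oracle calls. For $\cN\ge1$ this is $\tilde\cO(\Delta\rho^{6/7}\mu^{-5/7}\epsilon^{-8/7})$.
\end{thm}
\begin{proof}
We work under \eqref{norm} and show by induction that every entry is admissible. The condition $D(0)\le E$ holds for $t=0$ by hypothesis, and for $t\ge1$ by Lemma~\ref{lem:out}. An entry from Step 2 has $D(0)+\omega(0)\le2E$. Before an entry from Step 5, Lemmas~\ref{lem:red}(i) and~\ref{lem:out} give $D(w)+\omega(w)/3\le3E$. Halving $\sigma$ doubles $\omega$, and $D(w)+2\omega(w)\le18E$.

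If Step 2 selects $\sigma>1$, then $\omega(0)>E/2$. Each halving doubles $\omega(0)$, which stays below $1/4$ by Lemma~\ref{lem:red}. So there are $\cO(\log(2/\mu))$ entries for each $t$. An accepted step has $f(z_{t+1})\le F(u,w)\le f(z_t)-E$, and $f(z_t)\ge\inf P-E$ throughout. Hence $t\le\Delta/E+1$. By Lemmas~\ref{lem:acc} and~\ref{lem:lm}, the algorithm returns an $\epsilon$-stationary pair after $\cO((1+\Delta/\mu)\mu^{-2/7}\log^3(2/\mu))$ calls. In the original scaling, $\Delta/\mu$ becomes $\Lambda\Delta/\epsilon^2=\ke^{1/3}\cN$ and $1/\mu$ becomes $\ke^{4/3}$.
\end{proof}

\begin{cor}\label{cor:ncc}
Let $f$ have a $\rho$-Lipschitz Hessian and be concave in $y$, with $P(x_0)-\inf P\le\Delta$. Suppose that every $f(x,\cdot)$ has a maximizer within distance $R_y$ of a known point $\bar y$. For $\epsilon\le\rho R_y^2$, a point with $\|\nabla f\|\le\epsilon$ can be found in
\[
\tilde\cO\big((\Delta+\epsilon R_y)\,\rho^{6/7}R_y^{5/7}\epsilon^{-13/7}\big)
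\]
oracle calls, including initialization.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:rplm} with accuracy $\epsilon/2$ to $f-\frac\mu2\|y-\bar y\|^2$, where $\mu=\epsilon/(4R_y)$. For this function $\kappa_{\epsilon/2}^2=8\rho R_y^2/\epsilon\ge1$, the initial gap is at most $\Delta+\epsilon R_y/8$, and all best responses are within $R_y$ of $\bar y$. The output therefore has $\|y-\bar y\|\le2R_y$ and $\|\nabla f\|\le\epsilon/2+2\mu R_y=\epsilon$. By Remark~\ref{rem:init}, initialization costs $\cO((\rho R_y^2/\epsilon)^{5/9})$ calls. This and the term $\kappa_{\epsilon/2}^{8/21}$ are $\cO((\rho R_y^2/\epsilon)^{6/7})$, which is within the stated bound.
\end{proof}

\section{Lower complexity bounds}
The factor $\ke^{5/7}$ is the product of $\ke^{1/3}$, from the number of proximal steps, and $\ke^{8/21}$, from the cost of each. We construct a function that forces both. It consists of blocks. In each block a primal variable pulls one end of a dual chain, and the other end of the chain switches on the next block.

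Define $\beta(t)=\chi(t)=0$ for $t\le0$,
\[
\beta(t)=t^3-\tfrac12t^4,\qquad\chi(t)=10t^3-15t^4+6t^5\qquad(0\le t\le1),
\]
and $\beta(t)=t-\frac12$, $\chi(t)=1$ for $t\ge1$. Both functions have bounded Lipschitz second derivatives. Direct differentiation gives
\begin{equation}\label{bc}
0\le\beta'\le1,\quad0\le\beta''\le\tfrac32,\quad0\le\chi'\le10\beta',\quad|\chi''|\le10\beta'',\quad\beta'(t)\ge t^2\ \text{on }[0,1].
\end{equation}
Fix $0<\nu\le1$ and put $s=\sqrt\nu/10$. The switch is
\[
\Gamma(p,\xi)=\tfrac12\xi^2-s\xi+s\chi(1-p)\sin\xi-\beta(1-p)\sin^2\xi-\beta(-p)\cos^2\xi .
\]
For integers $N,k\ge1$ let $T=N(k+1)$, $n=4T$ and $y=[y';y'']\in\R^n\times\R^n$. Take orthonormal vectors $a_{j,i}\in\R^n$ for $1\le j\le N$ and $0\le i\le k$. Define $p_{0,k}=1$ and
\[
\xi_j=a_{j,0}^\top x,\qquad p_{j,0}=80a_{j,0}^\top y',\qquad p_{j,i}=\sqrt k\,a_{j,i}^\top y''\ \ (0<i<k),\qquad p_{j,k}=a_{j,k}^\top y'' .
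\]
The hard function is
\begin{equation}\label{hard}
\bar f(x,y)=-\tfrac12\|x\|^2+20s\,x^\top y'-\nu\|y\|^2+\sum_{j=1}^N\bigg[\Gamma(p_{j-1,k},\xi_j)-\sum_{i=1}^k\beta\Big(\frac{p_{j,i-1}-p_{j,i}}{\sqrt k}\Big)\bigg].
\end{equation}

\subsection{Complexity analysis}
\begin{lem}\label{lem:gam}
The Hessian of $\Gamma$ is bounded and Lipschitz, with absolute constants. The value, gradient and Hessian of $\Gamma$ vanish at the origin. Moreover $\Gamma(p,0)\le0$, $\Gamma(p,\xi)=\frac12\xi^2-s\xi$ for $p\ge1$, $\partial_p\Gamma\ge-\nu$, and $\partial_p^2\Gamma\le\nu$.
\end{lem}
\begin{proof}
The last two terms of $\Gamma$ equal $-\beta(-p)-(\beta(1-p)-\beta(-p))\sin^2\xi$. The coefficient $\beta(1-p)-\beta(-p)$ lies in $[0,1]$, and the first claim follows. Near the origin, $\chi(1-p)=1+\cO(|p|^3)$, $\beta(1-p)=\frac12+\cO(|p|)$ and $\beta(-p)=\cO(|p|^3)$. So $\Gamma=\cO(\|(p,\xi)\|^3)$, which gives the second claim. The statements for $\xi=0$ and for $p\ge1$ are immediate. Finally, $10s|\sin\xi|-\sin^2\xi\le25s^2=\nu/4$. By \eqref{bc}, $\partial_p\Gamma\ge-\beta'(1-p)\nu/4$ and $\partial_p^2\Gamma\le\beta''(1-p)\nu/4$.
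\end{proof}

\begin{lem}\label{lem:class}
The function $\bar f$ is $\nu$-strongly concave in $y$. Its gradient and Hessian are $L_0$-Lipschitz for an absolute constant $L_0\ge160$. The origin lies on its ridge, and its value function satisfies $\bar P(0)-\inf\bar P\le33\nu N$.
\end{lem}
\begin{proof}
Strong concavity follows from $\partial_p^2\Gamma\le\nu$ and the convexity of $\beta$. Each $\Gamma$-term and $\beta$-term in \eqref{hard} depends on at most two orthonormal coordinates, with coefficients at most $80$. Each coordinate occurs in at most two such terms. This gives the Lipschitz bounds. Since $\bar f(0,y)\le0=\bar f(0,0)$, the origin lies on the ridge and $\bar P(0)=0$.

Given $x$, let $x^\perp=x-\sum_j\xi_ja_{j,0}$. Take $y'=\frac1{20}\sum_ja_{j,0}+x^\perp/(10s)$, and take the shortest $y''$ with $p_{j,i}=4$ for all $i,j\ge1$. Then $p_{j,0}=4$ as well, so the $\beta$-terms vanish and the terms in $\xi_j$ cancel. What remains is
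\[
\bar f(x,y)=\tfrac12\|x^\perp\|^2-\nu N\big(\tfrac1{400}+16\tfrac{k-1}k+16\big)\ge-33\nu N.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:chain}
Suppose that $\|\nabla_y\bar f(z)\|\le\eta$ and $k^{-7/2}>11\nu+2\eta$. If $p_{j,0}\ge5/2$ at $z$, then $p_{j,k}>3/2$.
\end{lem}
\begin{proof}
Assume that $p_{j,k}\le3/2$. Let $\theta_i=\min\{1,(5/2-p_{j,i})_+\}$, so that $\theta_0=0$ and $\theta_k=1$. Move $y''$ in the direction $e=a_{j,k}+k^{-1/2}\sum_{0<i<k}\theta_ia_{j,i}$. Then $\|e\|\le\sqrt2$, and $p_{j,i}$ changes at rate $\theta_i$.

The $i$th $\beta$-term of block $j$ contributes
\[
\beta'\Big(\frac{p_{j,i-1}-p_{j,i}}{\sqrt k}\Big)\frac{\theta_i-\theta_{i-1}}{\sqrt k}\ \ge\ k^{-3/2}(\theta_i-\theta_{i-1})_+^3
\]
to the directional derivative. Indeed, both sides vanish if $p_{j,i-1}\le p_{j,i}$. Otherwise $0\le\theta_i-\theta_{i-1}\le\min\{1,p_{j,i-1}-p_{j,i}\}$, and \eqref{bc} applies. Since $\sum_i(\theta_i-\theta_{i-1})_+\ge1$, these contributions sum to at least $k^{-7/2}$ by Jensen's inequality.

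The term $-\nu\|y\|^2$ contributes at least $-10\nu$, because $p_{j,i}\theta_i\le5/2$. The next switch, if there is one, contributes at least $-\nu$. So $\sqrt2\eta\ge k^{-7/2}-11\nu$, a contradiction.
\end{proof}

\begin{lem}\label{lem:prog}
Let $\|\nabla\bar f(z)\|\le s/4$. Then $p_{N,k}\ge1$ at $z$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k^{-7/2}\ge12\nu$, and $z$ is within $1/160$ of the ridge of $\bar f$;
\item[(b)] $k^{-7/2}\ge12\sqrt\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
We prove $p_{j,k}\ge1$ by induction on $j$, starting from $p_{0,k}=1$. If $p_{j-1,k}\ge1$, then $a_{j,0}^\top\nabla_x\bar f=s(p_{j,0}/4-1)$, so $p_{j,0}\ge3$. In case (b), apply Lemma~\ref{lem:chain} with $\eta=s/4$. In case (a), a nearest ridge point has $p_{j,0}\ge5/2$. Lemma~\ref{lem:chain} with $\eta=0$ gives $p_{j,k}>3/2$ at that point, and hence $p_{j,k}\ge1$ at $z$.
\end{proof}

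\begin{lem}\label{lem:resist}
For every deterministic algorithm that makes fewer than $T$ oracle calls, the vectors $a_{j,i}$ can be chosen so that its output on $\bar f$ has $p_{N,k}=0$.
\end{lem}
\begin{proof}
List the vectors in lexicographic order as $a^1,\dots,a^T$. Number the $\Gamma$-terms and $\beta$-terms of \eqref{hard} in the same order, with the switch of block $j$ in position $(j,0)$. Term $1$ involves only $a^1$. For $l\ge2$, term $l$ involves only $a^{l-1}$ and $a^l$. Its value, gradient and Hessian vanish when $x,y',y''$ are orthogonal to both vectors. The quadratic part of $\bar f$ involves none of the vectors.

Add dummy queries if necessary and regard the output as query $T$. After receiving query $l$, choose a unit vector $a^l$ orthogonal to $a^1,\dots,a^{l-1}$ and to the three components of each of the queries $1,\dots,l$. This is possible because $4l-1<n$. Answer using the quadratic part and terms $1,\dots,l$. Query $l$ is orthogonal to $a^l,\dots,a^T$, so the answer is correct for the final function. The output is orthogonal to $a^T=a_{N,k}$.
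\end{proof}

\begin{thm}\label{thm:low}
There are absolute constants $c_0,c_1>0$ such that the following holds whenever $\cN\ge c_1$. Consider a deterministic algorithm that must succeed, in all dimensions, on every $f$ satisfying Assumption~\ref{ass} with $z_0=0\in\cR$.
\begin{enumerate}
\item[(a)] Finding an $\epsilon$-stationary pair takes at least $c_0(1+\ke)^{5/7}\cN$ calls in the worst case.
\item[(b)] Finding a point with $\|\nabla f\|\le\epsilon$ takes at least $c_0(1+\ke)^{11/21}\cN$ calls in the worst case.
\end{enumerate}
For $\ke\ge42$, both bounds hold even if $\nabla f$ is required to be $L_0\Lambda$-Lipschitz.
\end{thm}
\begin{proof}
By \cite[Theorem 1]{CDHS}, a deterministic algorithm needs $\Omega(\cN)$ calls to find $\|\nabla g\|\le\epsilon$ for functions $g$ with $\rho$-Lipschitz Hessian and $g(0)-\inf g\le\Delta$. Taking $f=g(x)-\frac\mu2\|y\|^2$ settles the case $\ke<42$.

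Let $\ke\ge42$. Take $\Lambda$ from \eqref{Lam} and $\nu=\mu/\Lambda=\ke^{-4/3}\le1/144$, and set
\[
f(z)=\frac{L_0^2\Lambda^3}{\rho^2}\,\bar f(\bar z),\qquad\bar z=\frac{\rho z}{L_0\Lambda},\qquad N=\Big\lfloor\frac{\Lambda\Delta}{33L_0^2\epsilon^2}\Big\rfloor .
\]
For $c_1\ge33L_0^2$ we have $N\ge1$ and $N=\Omega(\ke^{1/3}\cN)$. By Lemma~\ref{lem:class}, $f$ is $\mu$-strongly concave in $y$, its Hessian is $\rho$-Lipschitz, and its gradient is $L_0\Lambda$-Lipschitz. Its initial gap is at most $33L_0^2N\epsilon^2/\Lambda\le\Delta$.

If $\|\nabla f(z)\|\le\epsilon$, then $\|\nabla\bar f(\bar z)\|\le\rho\epsilon/(L_0\Lambda^2)=\sqrt\nu/L_0\le s/4$. If $\dist(z,\cR)\le\sqrt{\epsilon/\rho}$, then $\bar z$ is within $\sqrt{\rho\epsilon}/(L_0\Lambda)\le1/160$ of the ridge of $\bar f$.

For (a) take $k=\lfloor(12\nu)^{-2/7}\rfloor=\Omega(\ke^{8/21})$. For (b) take $k=\lfloor(144\nu)^{-1/7}\rfloor=\Omega(\ke^{4/21})$. Both values are at least one. By Lemmas~\ref{lem:prog} and~\ref{lem:resist}, at least $N(k+1)$ calls are needed.
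\end{proof}

\section{Conclusions}
The condition number is not an obstacle to making $\|\nabla f\|$ small with second-order information. For $\epsilon\le\mu^2/\rho$, the minimax problem has the same complexity as nonconvex minimization up to an absolute constant. In general, the deterministic complexity of finding an $\epsilon$-stationary pair from a point of the ridge is
\[
\tilde\Theta\big(\Delta\rho^{1/2}\epsilon^{-3/2}+\Delta\rho^{6/7}\mu^{-5/7}\epsilon^{-8/7}\big),
\]
provided that $\cN$ exceeds an absolute constant.

These results count full-Hessian calls and do not bound Hessian-vector products. Two questions are left open. One is whether Theorem~\ref{thm:low} extends to randomized algorithms when $\ke$ is large. The other is the exact exponent of $\ke$ when the output may be far from the ridge, which we have placed between $11/21$ and $5/7$.

\end{document}
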